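\documentclass[a4paper,12pt,oneside]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mycor}[mydef]{Corollary}
\newtheorem{mylemma}[mydef]{Lemma}
\theoremstyle{remark}
\newtheorem{myex}[mydef]{Example}
\newtheorem{myremark}[mydef]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{Sharp angle and regularity conditions for local linear convergence of the Douglas--Rachford algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
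We determine how much regularity the Douglas--Rachford algorithm needs, at large and at small angles, in order to converge locally linearly to a transversal intersection of two closed sets in a Euclidean space. If the sets meet at an angle $\theta>60^\circ$, it needs none. If one set is an affine subspace, the same holds for $\theta>\arccos(1/\sqrt3)$. Both thresholds are sharp. They are instances of a condition on two cosines, under which we find the exact worst-case rate. At an arbitrary angle, an affine subspace and an $(\eps,\delta)$-subregular set give the rate $\cos\theta/\sqrt{1-\eps}$ whenever $\eps<\sin^2\theta$. This yields the optimal rate $\cos\theta$ in the theorem of Hesse and Luke. We prove an analogous estimate for two nonconvex sets, and show that the admissible range of $\eps$ is asymptotically optimal as $\theta\to0$.
\end{abstract}

\section{Introduction}

The local theory of projection methods for nonconvex feasibility problems rests on two kinds of hypotheses. One concerns the position of the sets relative to each other, and the other the regularity of each set separately. Lewis, Luke and Malick \cite{LLM} proved local linear convergence of alternating projections when the sets are strongly regular (transversal) at a common point and one of them is super-regular. Drusvyatskiy, Ioffe and Lewis \cite{DIL} later removed the second hypothesis.

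For the Douglas--Rachford algorithm \cite{LM} the basic result is due to Hesse and Luke \cite[Theorem 3.18]{HL}: the iterates converge locally linearly for an affine subspace and a super-regular set with strongly regular intersection. Phan \cite[Theorem 4.3]{Phan} extended this to two super-regular sets. Refinements, and extensions to relaxed algorithms, can be found in \cite{DP,LTT,Thao}. These works require the sets to be $(\eps,\delta)$-regular, or subregular, with a small $\eps$. Bauschke and Noll \cite{BN} avoid such a hypothesis for the special class of finite unions of convex sets, and they also show that the algorithm can cycle. The exact rate for two subspaces is the cosine of the Friedrichs angle \cite{BBNPW}; see \cite{LFP} for related results on convex problems.

The nonconvex estimates are much weaker than the one for subspaces. Let $c=\cos\theta$ be the constant of strong regularity and $\kappa$ the modulus of linear regularity. The squared rate in \cite{HL} is $1+2\eps+2\eps^2-(1-c)/\kappa^2$. For two sets, \cite[Remark 4.4]{Phan} has the gain $(1-c)/(5\kappa^2)$ in place of $(1-c)/\kappa^2$. For two lines at a small angle these gains are of order $\theta^4$, although the true gain is $\sin^2\theta$. The admissible $\eps$ is then of order $\theta^4$ as well. The recovery of optimal rates is raised as a question at the end of \cite{HL}.

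Our main result, Theorem \ref{t:main}, contains the theorems of Hesse and Luke and of Phan just quoted, and improves on them in three ways.
\begin{enumerate}[(i)]
\item Let $\gamma\in[c,1]$ be the largest absolute value of a cosine between normals to the two sets. If $2c^2+c\gamma<1$, the algorithm converges locally linearly for \emph{arbitrary closed sets}, with any rate above $c^2+\sqrt{c^4+c\gamma}$. The condition always holds for $c<1/2$. In the setting of \cite{HL} it holds for $c<1/\sqrt3$.
\item For an affine subspace and an $(\eps,\delta)$-subregular set, $\eps<\sin^2\theta$ suffices, and any rate above $\cos\theta/\sqrt{1-\eps}$ is valid. For a super-regular set this is the optimal value $\cos\theta$.
\item For two nonconvex sets a similar estimate holds, with $\sin\theta$ replaced by $\sin\theta/(1+3\sin\theta)$.
\end{enumerate}
To our knowledge, (i) is the first local linear convergence result for the unmodified algorithm that assumes no regularity or structure of either set. Its proof does not use firm nonexpansiveness in any form. It follows the two projection residuals instead of the distance to the intersection.

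The basic estimates are collected in Section \ref{s:tools}, and the convergence results are proved in Section \ref{s:conv}. Section \ref{s:sharp} shows that the hypotheses cannot be relaxed. For every pair $(c,\gamma)$ with $0<c<1$, either the rate in (i) is attained, or there are unbounded Douglas--Rachford sequences starting arbitrarily close to the intersection. Moreover, the bounds on $\eps$ in (ii) and (iii) cannot be multiplied by any constant greater than $1$.

\subsection{Basics and notation}

Throughout, $\E$ is a Euclidean space, $\Ball$ is its closed unit ball, and $\Ball_\delta(z)=z+\delta\Ball$. For a nonempty closed set $\Omega$ we write $d(z,\Omega)$ for the distance, $P_\Omega z$ for the set of nearest points, and $R_\Omega=2P_\Omega-\mathrm{Id}$. The proximal normal cone $N^P_\Omega(w)$ consists of the nonnegative multiples of the vectors $z-w$ with $w\in P_\Omega z$. The limiting normal cone $N_\Omega(w)$ consists of the limits of proximal normals at points of $\Omega$ tending to $w$. The mapping $N_\Omega$ has closed graph.

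The sets $A,B\subset\E$ are closed, $S:=A\cap B$, and $\hat x\in S$.

\begin{mydef}[Douglas--Rachford algorithm]
The Douglas--Rachford operator is $T=\frac12(\mathrm{Id}+R_AR_B)$. A \emph{Douglas--Rachford sequence} is any sequence with $x_{n+1}\in Tx_n$. The algorithm \emph{converges locally linearly at $\hat x$ with rate $\rho\in(0,1)$} if there are $r,K>0$ such that every such sequence with $x_0\in\Ball_r(\hat x)$ has a limit $x^*\in S$ and
\[
\norm{x_n-x^*}\le K\rho^n\,d(x_0,S)\qquad\text{for all }n.
\]
\end{mydef}

A step $x_+\in Tx$ is determined by the choices
\begin{equation}\label{e:step}
b\in P_Bx,\qquad p:=x-b,\qquad y:=b-p,\qquad a\in P_Ay,\qquad q:=y-a.
\end{equation}
Here $p\in N^P_B(b)$, $q\in N_A^P(a)$, and
\begin{equation}\label{e:ident}
x_+=a+p=b-q=\tfrac12\bigl(x+(a-q)\bigr),\qquad x-x_+=b-a=p+q.
\end{equation}
We write $b_+,p_+,y_+,a_+,q_+$ for the corresponding objects in any step from $x_+$, and $b_n,p_n,\dots$ along a sequence. Since $\norm p\le d(x,S)$ and $\norm q\le d(x-2p,S)$, we have
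\begin{equation}\label{e:pq}
\norm p\le d(x,S),\qquad \norm q\le 3\,d(x,S).
\end{equation}

\begin{myex}[a line and a family of parallel lines]\label{ex:lines}
Let $0<c<1$, $s=\sqrt{1-c^2}$, $\nu=(s,c)\in\R^2$ and $h>0$. Put
\[
A=\bigl\{z\in\R^2\mid \ip\nu z\in\{0\}\cup\{2^mh\mid m\in\Z\}\bigr\},\qquad B=\R\times\{0\}.
\]
We shall see that the algorithm converges locally linearly at $0$ if and only if $c<1/\sqrt3$.
\end{myex}

\section{Regularity and estimates for the residuals}\label{s:tools}

\subsection{Regularity of sets}

The following notions are taken from \cite{LLM,BLPW,HL}.

\begin{mydef}[$(\eps,\delta)$-(sub)regularity]
A closed set $\Omega$ is \emph{$(\eps,\delta)$-subregular at $\hat x$ with respect to $S$} if
\[
\ip v{\bar x-w}\le\eps\norm v\,\norm{\bar x-w}
\]
for all $w\in\Omega\cap\Ball_\delta(\hat x)$, $v\in N^P_\Omega(w)$ and $\bar x\in S\cap\Ball_\delta(\hat x)$. It is \emph{$(\eps,\delta)$-regular} at $\hat x$ if this holds with $\Omega$ in place of $S$. It is \emph{super-regular} at $\hat x$ if for each $\eps>0$ it is $(\eps,\delta)$-regular for some $\delta>0$.
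\end{mydef}

These properties persist when $\delta$ is decreased. For $w,v,\bar x$ as in the definition, expanding the squares gives
\begin{equation}\label{e:reg}
\begin{aligned}
\norm{w+v-\bar x}^2&\ge(1-\eps)\bigl(\norm{w-\bar x}^2+\norm v^2\bigr),\\
\norm{w-v-\bar x}^2&\le(1+\eps)\bigl(\norm{w-\bar x}^2+\norm v^2\bigr).
\end{aligned}
\end{equation}
This way of using regularity appears in \cite[Lemma 3.3]{DP}.

\subsection{Regularity of the intersection}

\begin{mydef}[the two cosines]
We set
\begin{align*}
\bar c&:=\max\{-\ip uv\mid u\in N_A(\hat x)\cap\Ball,\ v\in N_B(\hat x)\cap\Ball\},\\
\bar\gamma&:=\max\{|\ip uv|\mid u\in N_A(\hat x)\cap\Ball,\ v\in N_B(\hat x)\cap\Ball\}.
\end{align*}
The \emph{angle} of the sets at $\hat x$ is $\theta=\arccos\bar c$.
\end{mydef}

The constant $\bar c$ is the one used in \cite{LLM}. Strong regularity at $\hat x$, that is, $N_A(\hat x)\cap-N_B(\hat x)=\{0\}$, means that $\bar c<1$. We always have $0\le\bar c\le\bar\gamma\le1$. If one of the two normal cones is symmetric about the origin, then $\bar\gamma=\bar c$.

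Let $c\in(\bar c,1)$ and $\gamma>\bar\gamma$. By compactness of the unit sphere and closedness of the graphs of $N_A$ and $N_B$, for all small $\delta>0$ we have
\begin{equation}\label{e:angle}
\left.\begin{array}{ll}
a\in A\cap\Ball_\delta(\hat x),&u\in N_A(a)\\
b\in B\cap\Ball_\delta(\hat x),&v\in N_B(b)
\end{array}\right\}
\ \Longrightarrow\ -c\norm u\norm v\le\ip uv\le\gamma\norm u\norm v.
\end{equation}
From here to the end of Section \ref{s:two} we assume \eqref{e:angle} for some $c\in(0,1)$ and $\gamma,\delta>0$, and we put
\[
s:=\sqrt{1-c^2},\qquad r:=s\delta/30.
\]
For $u,v$ as in \eqref{e:angle} we have $\norm{u+v}^2\ge\norm u^2-2c\norm u\norm v+\norm v^2$, and therefore
\begin{equation}\label{e:sum}
\norm{u+v}\ge s\max\{\norm u,\norm v\}.
\end{equation}

The next lemma is a standard error bound; compare \cite{Ioffe} and \cite[Theorem 5.1]{DIL}. We include the proof because the constant matters.

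\begin{mylemma}\label{l:eb}
If $a\in A\cap\Ball_{6r}(\hat x)$, then $s\,d(a,S)\le d(a,B)$.
\end{mylemma}

\begin{proof}
Fix $s'\in[4s/5,s)$, and let $z$ minimize $d(\cdot,B)+s'\norm{\cdot-a}$ over $A$. Then $s'\norm{z-a}\le d(a,B)\le6r$, so $\norm{z-\hat x}\le12r/s'\le\delta/2$.

Suppose that $z\notin B$, and take $w\in P_Bz$. Then $w\in\Ball_\delta(\hat x)$, and $z$ minimizes the convex function $\norm{\cdot-w}+s'\norm{\cdot-a}$ over $A$. The first-order optimality condition \cite[Theorem 8.15]{RW} gives
\[
0\in v+s'\Ball+N_A(z),\qquad v:=\frac{z-w}{\norm{z-w}}\in N_B(w).
\]
This contradicts \eqref{e:sum}. Hence $z\in S$ and $s'd(a,S)\le d(a,B)$. Let $s'\uparrow s$.
\end{proof}

\subsection{The residuals of the Douglas--Rachford operator}

By \eqref{e:ident}, the point $x_+$ is obtained from a point of $B$ by moving against a normal to $A$. We can bound its distance to $B$ by integrating along this move. The argument is similar in spirit to the distance decrease principle of \cite[Theorem 5.2]{DIL}.

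\begin{mylemma}\label{l:growth}
Let $\Omega$ be closed, $z\in\Omega$, $h\in\E$ and $\alpha\ge0$. Suppose that $\ip{z'-w}h\le\alpha\norm{z'-w}$ for all $z'\in[z,z+h]$ and $w\in P_\Omega z'$. Then $d(z+h,\Omega)\le\alpha$.
\end{mylemma}

\begin{proof}
The function $\varphi(t)=d(z+th,\Omega)$ is Lipschitz and $\varphi(0)=0$. Let $t\in(0,1)$ be a point of differentiability. If $\varphi(t)=0$, then $t$ is a minimizer and $\varphi'(t)=0$. Otherwise put $z'=z+th$ and take $w\in P_\Omega z'$. The function $\tau\mapsto\norm{z+\tau h-w}$ majorizes $\varphi$ and agrees with it at $t$. Hence $\varphi'(t)=\ip{z'-w}h/\norm{z'-w}\le\alpha$. Integrate over $[0,1]$.
\end{proof}

We record once that the points used below lie where the hypotheses apply. If $x\in\Ball_r(\hat x)$, then \eqref{e:ident} and \eqref{e:pq} show that the distances from $\hat x$ to
\[
b,\quad y,\quad a,\quad x_+,\quad b_+,\quad y_+
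\]
are at most $2r$, $3r$, $6r$, $5r$, $10r$ and $15r$, respectively. Every projection of a point of $\Ball_{15r}(\hat x)$ onto $A$, $B$ or $S$ lies in $\Ball_{30r}(\hat x)\subset\Ball_\delta(\hat x)$.

\begin{mylemma}[residual inequalities]\label{l:res}
For $x\in\Ball_r(\hat x)$ and any choice of the projections,
\begin{equation}\label{e:res}
\norm{p_+}\le c\norm q,\qquad \norm{q_+}\le\gamma\norm p+2c\norm{p_+}.
\end{equation}
\end{mylemma}

\begin{proof}
We have $\norm{p_+}=d(b-q,B)$. By \eqref{e:angle}, every normal $v$ to $B$ at a point of $\Ball_\delta(\hat x)$ satisfies $\ip v{-q}\le c\norm q\norm v$. Lemma \ref{l:growth} with $\Omega=B$, $z=b$ and $h=-q$ gives the first inequality.

Next, $y_+=x_+-2p_+=a+(p-2p_+)$ and $\norm{q_+}=d(y_+,A)$. Both $p$ and $p_+$ are normals to $B$. So every normal $u$ to $A$ at a point of $\Ball_\delta(\hat x)$ satisfies
\[
\ip u{p-2p_+}\le\bigl(\gamma\norm p+2c\norm{p_+}\bigr)\norm u.
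\]
Lemma \ref{l:growth} with $\Omega=A$, $z=a$ and $h=p-2p_+$ gives the second inequality.
\end{proof}

\section{Linear convergence of the Douglas--Rachford algorithm}\label{s:conv}

All three convergence results pass through the following observation.

\begin{mylemma}\label{l:conv}
Let $\rho\in(0,1)$ and $K>0$. Suppose that every Douglas--Rachford sequence satisfies
\begin{equation}\label{e:decay}
\norm{p_n}+\norm{q_n}\le K\rho^n d(x_0,S)\qquad\text{whenever }x_0,\dots,x_n\in\Ball_r(\hat x).
\end{equation}
Then the algorithm converges locally linearly at $\hat x$ with rate $\rho$. In particular, this is so if $d(x_+,S)\le\rho\,d(x,S)$ for all $x\in\Ball_r(\hat x)$ and $x_+\in Tx$.
\end{mylemma}

\begin{proof}
Put $K'=K/(1-\rho)$ and let $\norm{x_0-\hat x}\le r/(1+K')$. If $x_0,\dots,x_n\in\Ball_r(\hat x)$, then \eqref{e:ident} and \eqref{e:decay} give
\[
\norm{x_{n+1}-\hat x}\le\norm{x_0-\hat x}+K'd(x_0,S)\le r.
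\]
By induction the whole sequence stays in $\Ball_r(\hat x)$. Summing \eqref{e:decay} shows that it has a limit $x^*$ with $\norm{x_n-x^*}\le K'\rho^nd(x_0,S)$. The points $b_n=x_n-p_n\in B$ and $a_n=x_{n+1}-p_n\in A$ have the same limit, so $x^*\in S$. The last assertion follows from \eqref{e:pq} with $K=4$.
\end{proof}

\subsection{Two arbitrary closed sets}

Let
\[
\rho(c,\gamma):=c^2+\sqrt{c^4+c\gamma}
\]
be the larger root of $\rho^2=2c^2\rho+c\gamma$. Then $\rho(c,\gamma)<1$ if and only if $2c^2+c\gamma<1$.

\begin{myprop}\label{p:arb}
If $2c^2+c\gamma<1$, the algorithm converges locally linearly at $\hat x$ with rate $\rho(c,\gamma)$.
\end{myprop}

\begin{proof}
Write $\rho=\rho(c,\gamma)$ and $\Phi_n=\norm{q_n}+(\gamma/\rho)\norm{p_n}$. If $x_n\in\Ball_r(\hat x)$, Lemma \ref{l:res} gives
\[
\Phi_{n+1}\le\gamma\norm{p_n}+\Bigl(2c+\frac\gamma\rho\Bigr)\norm{p_{n+1}}
\le\gamma\norm{p_n}+\Bigl(2c^2+\frac{c\gamma}\rho\Bigr)\norm{q_n}=\rho\,\Phi_n.
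\]
Also $\norm{p_n}+\norm{q_n}\le(1+\rho/\gamma)\Phi_n$, and $\Phi_0\le(3+\gamma/\rho)\,d(x_0,S)$ by \eqref{e:pq}. Thus \eqref{e:decay} holds.
\end{proof}

\subsection{An affine subspace and a subregular set}

\begin{myprop}\label{p:aff}
Let $B$ be an affine subspace, and let $A$ be $(\eps,\delta)$-subregular at $\hat x$ with respect to $S$, where $\eps<1$. Then
\[
d(x_+,S)\le\frac c{\sqrt{1-\eps}}\,d(x,S)\qquad\text{for all }x\in\Ball_r(\hat x),\ x_+\in Tx.
\]
\end{myprop}

\begin{proof}
Take $\bar x\in P_Sx$. The reflector $R_B$ is an isometry fixing $\bar x$, and $y=a+q$. Hence \eqref{e:reg} gives
\begin{equation}\label{e:aff1}
d(x,S)^2=\norm{y-\bar x}^2\ge(1-\eps)\bigl(d(a,S)^2+\norm q^2\bigr).
\end{equation}
The vector $p$ is orthogonal to $B$, so $b_+=P_B(a+p)=P_Ba$. Since $S\subset B$, the Pythagorean theorem yields
\[
d(a,S)^2=d(b_+,S)^2+d(a,B)^2,\qquad d(x_+,S)^2=d(b_+,S)^2+\norm{p_+}^2.
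\]
The first identity and Lemma \ref{l:eb} give $d(b_+,S)\le c\,d(a,S)$. The second identity and Lemma \ref{l:res} then give
\[
d(x_+,S)^2\le c^2\bigl(d(a,S)^2+\norm q^2\bigr).
\]
Combine this with \eqref{e:aff1}.
\end{proof}

\subsection{Two nonconvex sets}\label{s:two}

When $B$ is not affine we follow the scheme of \cite{HL}, which combines approximate firm nonexpansiveness with a coercivity inequality. The new ingredient is a coercivity constant that is asymptotically equal to $s$.

\begin{mylemma}[coercivity]\label{l:coer}
Let $A$ be $(\eps_A,\delta)$-subregular at $\hat x$ with respect to $S$, and let $B$ be $(\eps_B,\delta)$-regular at $\hat x$. Put
\[
M:=s+\sqrt{1+\eps_A}\,\Bigl(1+\frac{2\eps_B}s\Bigr).
\]
Then $\norm{x-x_+}\ge(s/M)\,d(x_+,S)$ for all $x\in\Ball_r(\hat x)$ and $x_+\in Tx$.
\end{mylemma}

\begin{proof}
Write $\Delta=\norm{x-x_+}=\norm{p+q}$ and $\beta=2\eps_B/s$. By \eqref{e:sum} and \eqref{e:res}, each of $\norm p$, $\norm q$ and $\norm{p_+}$ is at most $\Delta/s$.

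Take the inner product of the identity $b_+-b=(x_+-x)+p-p_+$ with $b_+-b$. The regularity of $B$, applied at $b$ and at $b_+$, gives
\begin{equation}\label{e:bb}
\norm{b_+-b}\le\Delta+\eps_B\bigl(\norm p+\norm{p_+}\bigr)\le(1+\beta)\Delta.
\end{equation}
Next, $p_+=(a-b_+)+p$. Since $a-b=-(p+q)$, we have $2\ip p{a-b}+\norm p^2=\norm q^2-\Delta^2$. Using \eqref{e:res} and \eqref{e:bb}, we obtain
\begin{align*}
c^2\norm q^2\ge\norm{p_+}^2
&=\norm{a-b_+}^2+\norm q^2-\Delta^2-2\ip p{b_+-b}\\
&\ge d(a,B)^2+\norm q^2-\Delta^2-\beta(1+\beta)\Delta^2.
\end{align*}
Together with Lemma \ref{l:eb}, this shows that
\[
s^2\bigl(d(a,S)^2+\norm q^2\bigr)\le(1+\beta)^2\Delta^2.
\]
Take $\bar x\in P_Sa$. The second inequality in \eqref{e:reg} now gives $\norm{a-q-\bar x}\le\sqrt{1+\eps_A}\,(1+\beta)\Delta/s$. Finally, $x_+=(a-q)+(p+q)$, so $d(x_+,S)\le\norm{a-q-\bar x}+\Delta\le M\Delta/s$.
\end{proof}

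\begin{myprop}\label{p:two}
In the setting of Lemma \ref{l:coer}, put $\sigma=s/(1+3s)$ and suppose that $\eps:=\eps_A+\eps_B<\sigma^2$. Then
\[
d(x_+,S)\le\sqrt{\frac{1-\sigma^2}{1-\eps}}\;d(x,S)\qquad\text{for all }x\in\Ball_r(\hat x),\ x_+\in Tx.
\]
\end{myprop}

\begin{proof}
Take $\bar x\in P_Sx$. Applying \eqref{e:reg} to $B$ and then to $A$ gives
\[
\norm{a-q-\bar x}^2\le\frac{(1+\eps_A)(1+\eps_B)}{(1-\eps_A)(1-\eps_B)}\,\norm{x-\bar x}^2.
\]
Since $x_+$ is the midpoint of $x$ and $a-q$, the parallelogram law yields
\begin{align*}
\norm{x_+-\bar x}^2+\norm{x-x_+}^2
&=\tfrac12\norm{x-\bar x}^2+\tfrac12\norm{a-q-\bar x}^2\\
&\le\Bigl(1+\frac\eps{(1-\eps_A)(1-\eps_B)}\Bigr)d(x,S)^2\le\frac{d(x,S)^2}{1-\eps}.
\end{align*}
By Lemma \ref{l:coer},
\[
d(x_+,S)^2\le\Bigl(1-\frac{s^2}{M^2+s^2}\Bigr)\frac{d(x,S)^2}{1-\eps}.
\]
It remains to check that $M^2+s^2\le(1+3s)^2$. From $\sqrt{1+\eps_A}\le1+\eps_A/2$ and $\eps<\sigma^2$ we get
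\[
M\le1+s+\frac{2\eps}s\le1+s+\frac{2s}{1+3s}=1+3s-\frac{6s^2}{1+3s}\le1+3s-s^2.
\]
Hence $(1+3s)^2-M^2\ge s^2(1+3s+M)\ge s^2$.
\end{proof}

\subsection{The main theorem}

We can now state the results in terms of the constants at $\hat x$.

\begin{mythm}\label{t:main}
Let $A,B\subset\E$ be closed and strongly regular at $\hat x\in S=A\cap B$. Put $\bar s=\sqrt{1-\bar c^{\,2}}$ and $\bar\sigma=\bar s/(1+3\bar s)$. In each of the following cases $\bar\rho<1$, and the Douglas--Rachford algorithm converges locally linearly at $\hat x$ with every rate $\rho\in(\bar\rho,1)$.
\begin{enumerate}[(i)]
\item The sets are otherwise arbitrary and $2\bar c^{\,2}+\bar c\bar\gamma<1$. Here
\[
\bar\rho=\bar c^{\,2}+\sqrt{\bar c^{\,4}+\bar c\bar\gamma}.
\]
\item The set $B$ is an affine subspace, and for some $\delta>0$ the set $A$ is $(\eps,\delta)$-subregular at $\hat x$ with respect to $S$, where $\eps<\bar s^{\,2}$. Here
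\[
\bar\rho=\frac{\bar c}{\sqrt{1-\eps}}.
\]
\item For some $\delta>0$, the set $A$ is $(\eps_A,\delta)$-subregular at $\hat x$ with respect to $S$ and the set $B$ is $(\eps_B,\delta)$-regular at $\hat x$, where $\eps:=\eps_A+\eps_B<\bar\sigma^2$. Here
\[
\bar\rho=\sqrt{\frac{1-\bar\sigma^2}{1-\eps}}.
\]
\end{enumerate}
In cases (ii) and (iii) we also have $d(x_+,S)\le\rho\,d(x,S)$ for all $x$ near $\hat x$ and all $x_+\in Tx$.
\end{mythm}

\begin{proof}
The expressions for $\bar\rho$ are continuous in $\bar c$ and $\bar\gamma$. Choose $c\in(\bar c,1)$ and $\gamma>\bar\gamma$ so close to these values that the relevant strict inequality persists and the corresponding rate is at most $\rho$. Choose $\delta$ small enough for \eqref{e:angle} and, in (ii) and (iii), for the regularity hypotheses. Case (i) is Proposition \ref{p:arb}. Cases (ii) and (iii) follow from Propositions \ref{p:aff} and \ref{p:two}, respectively, together with Lemma \ref{l:conv}.
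\end{proof}

\begin{mycor}\label{c:main}
Let $A$ and $B$ be closed and strongly regular at $\hat x$. The algorithm converges locally linearly at $\hat x$ in each of the following situations.
\begin{enumerate}[(a)]
\item $\bar c<1/2$.
\item $\bar c<1/\sqrt3$, and one of the normal cones at $\hat x$ is symmetric, as it is for an affine subspace or a $C^1$ manifold.
\item $B$ is an affine subspace and $A$ is super-regular at $\hat x$. Every rate in $(\bar c,1)$ is then valid.
\item Both sets are super-regular at $\hat x$. Every rate in $(\sqrt{1-\bar\sigma^2},1)$ is then valid.
\end{enumerate}
\end{mycor}

\begin{proof}
For (a) and (b), use Theorem \ref{t:main}(i) with $\bar\gamma\le1$ and $\bar\gamma=\bar c$, respectively. For (c) and (d), take $\eps$ arbitrarily small in Theorem \ref{t:main}(ii) and (iii).
\end{proof}

Parts (c) and (d) are \cite[Theorem 3.18]{HL} and \cite[Theorem 4.3]{Phan} with new rates. For two lines in the plane at an angle $\theta$, the operator $T$ is $\cos\theta$ times a rotation; see \cite{BBNPW}. So the rate in (c) is optimal. The rate in (d) is $1-\theta^2/2+O(\theta^3)$, which agrees with $\cos\theta$ to second order.

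\begin{myex}[Example \ref{ex:lines} revisited]
Here $N_A(0)=\R\nu$ and $N_B(0)=\{0\}\times\R$, so $\bar c=\bar\gamma=c$. Corollary \ref{c:main}(b) applies when $c<1/\sqrt3$. Yet $A$ is not $(\eps,\delta)$-subregular at $0$ with respect to $S$ for any $\eps<1$ and $\delta>0$. To see this, take $\bar x=0$ and let $w$ be its projection onto one of the other lines. Nor is $A$ a finite union of convex sets near $0$. Thus none of the results quoted in the introduction for the Douglas--Rachford algorithm applies.
\end{myex}

\begin{myremark}
The order of the sets in Theorem \ref{t:main}(ii) is immaterial. If $B$ is affine, the isometric involution $R_B$ fixes $S$ and conjugates $T$ to $\frac12(\mathrm{Id}+R_BR_A)$; compare \cite{BM}.

The theorem may also be applied inside $L=\operatorname{aff}(A\cup B)$, with normal cones taken relative to $L$. By Phan's reduction \cite[Theorem 3.3]{Phan}, $(P_Lx_n)$ is a Douglas--Rachford sequence and $x_n-P_Lx_n$ is constant. So $x_n$ then converges, with the same rate, to a point whose projection onto $L$ lies in $S$.
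\end{myremark}

\section{Necessity of the conditions}\label{s:sharp}

In this section $\hat x=0$. Several of the examples repeat one configuration at a geometric sequence of scales, a device used for alternating projections in \cite[Section 6]{DIL}.

\subsection{The angle threshold for a subspace}

\begin{myprop}\label{p:cycle}
If $c\ge1/\sqrt3$ in Example \ref{ex:lines}, there are Douglas--Rachford cycles of period two arbitrarily close to $0$. Hence the constant in Corollary \ref{c:main}(b) is optimal.
\end{myprop}

\begin{proof}
By scaling we may take $h=(1+3c^2)/(2c)$. Put
\[
t=s/c,\qquad z=(3h/s,0),\qquad x=z-(t/2,1).
\]
Then $b=z-(t/2,0)$ and $y=z+(-t/2,1)$, and
\[
\ip\nu y=3h+\frac{3c^2-1}{2c}\in[3h,4h).
\]
No line of $A$ lies strictly between the levels $2h$ and $4h$. So $a=y+\nu/c=z+(t/2,2)$, which lies at level $4h$, belongs to $P_Ay$. This gives $x_+=x+a-b=z+(t/2,1)$.

The point reflection in $z$ preserves $B$, exchanges the lines at levels $2h$ and $4h$, and exchanges $x$ and $x_+$. Hence $x\in Tx_+$. Both sets are invariant under multiplication by $1/2$, so the cycle occurs at every scale $2^{-m}$.
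\end{proof}

For $c>1/\sqrt3$ the projections along these cycles are unique.

\subsection{The angle condition and the rate for arbitrary sets}

\begin{mythm}\label{t:sharp}
Let $0<c\le\gamma\le1$ with $c<1$. There are closed sets $A,B\subset\R^7$ containing $0$, with $\bar c=c$ and $\bar\gamma=\gamma$, that have the following property.
\begin{enumerate}[(a)]
\item If $2c^2+c\gamma<1$, there is a Douglas--Rachford sequence $x_n\to0$ with $d(x_n,B)=\rho(c,\gamma)^n$ for all $n$.
\item If $2c^2+c\gamma\ge1$, there are starting points arbitrarily close to $0$ for which the Douglas--Rachford sequence is unique and unbounded.
\end{enumerate}
\end{mythm}

In (a), the tails of the sequence start arbitrarily close to $0$, so no rate below $\rho(c,\gamma)$ is valid. Part (b) with $(c,\gamma)=(1/2,1)$ shows that the constant in Corollary \ref{c:main}(a) is optimal.

The sets will be assembled from translates of three polyhedral cones. Let $s=\sqrt{1-c^2}$ and $\E=\R^3\times\R^2\times\R^2$. We identify $\xi\in\R^3$ with $(\xi,0,0)$. In $\R^3$ take the unit vectors
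\[
u_0=(1,0,0),\qquad v_0=(\gamma,\sqrt{1-\gamma^2},0),\qquad v_1=(-c,0,s).
\]
Let $u_1$ be the image of $u_0$ under the orthogonal reflection that exchanges $v_0$ and $v_1$. Extend $u_n$ and $v_n$ with period two in $n$. Then
\[
\ip{u_n}{v_n}=\gamma,\qquad\ip{u_n}{v_{n+1}}=-c,\qquad\ip{v_n}{v_{n+1}}=-c\gamma.
\]
Let $V=\R_+v_0+\R_+v_1$. For $v=\alpha v_n+\beta v_{n+1}$ with $\alpha,\beta\ge0$ we have
\begin{equation}\label{e:V}
-c\norm v\le-c\ip v{v_{n+1}}\le\alpha\gamma-\beta c=\ip{u_n}v\le\gamma\ip v{v_n}\le\gamma\norm v.
\end{equation}

Define $F,G:\E\to\R^2$ by $F(\xi,\eta,\zeta)=\eta$ and $G(\xi,\eta,\zeta)=c\eta+s\zeta$. Their adjoints are isometries, and $\ip{F^*w}{G^*w'}=c\ip w{w'}$. Put
\[
C_n=\{h\mid\ip{u_n}h\le0,\ Fh=0\},\qquad D=\{h\mid\ip{v_0}h\le0,\ \ip{v_1}h\le0,\ Gh=0\}.
\]
The polar cones are the orthogonal sums $C_n^\circ=\R_+u_n+F^*\R^2$ and $D^\circ=V+G^*\R^2$. By \eqref{e:V}, the Cauchy--Schwarz inequality and $c\le\gamma$,
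\begin{equation}\label{e:polar}
-c\norm u\norm v\le\ip uv\le\gamma\norm u\norm v\qquad\text{for all }u\in C_n^\circ,\ v\in D^\circ.
\end{equation}
For $h=(\xi,\eta,\zeta)$ we have
\[
d(h,C_n)\ge\max\{\ip{u_n}h,\norm{Fh}\},\qquad d(h,D)\ge\norm{Gh},
\]
and $d(h,D)^2=\norm\xi^2+\norm{Gh}^2$ if $\xi\in V$.

\begin{mylemma}\label{l:orbit}
Let $\pi_n,\kappa_n>0$ satisfy, for all $n\ge0$,
\begin{equation}\label{e:seq}
\kappa_{n+1}<\kappa_n,\qquad c\gamma\pi_n<\pi_{n+1}\le c\kappa_n,\qquad\kappa_{n+1}\le\gamma\pi_n+2c\pi_{n+1}.
\end{equation}
Put $p_n=\pi_nv_n$ and $q_n=\kappa_nF^*(1,0)$. Starting from any $x_0\in\E$, define
\[
x_{n+1}=x_n-p_n-q_n,\qquad b_n=x_n-p_n,\qquad y_n=b_n-p_n,\qquad a_n=y_n-q_n.
\]
Let $A_n=a_n+C_n$ and $B_n=b_n+D$. Then $P_{A_n}y_n=a_n$, $P_{B_n}x_n=b_n$, and
\begin{equation}\label{e:far}
d(y_j,A_n)\ge\kappa_j,\qquad d(x_j,B_n)\ge\pi_j\qquad\text{for }j\ne n.
\end{equation}
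If all inequalities in \eqref{e:seq} are strict, so are those in \eqref{e:far}.
\end{mylemma}

\begin{proof}
The first assertion holds because $q_n\in C_n^\circ$ and $p_n\in D^\circ$.

Consider $d(y_j,A_n)$. We have $F(y_j-a_n)=F(x_j-x_{n+1})$. For $j<n$ this vector has norm $\kappa_j+\dots+\kappa_n>\kappa_j$. For $j\ge n+2$ its norm is at least $\kappa_{j-1}>\kappa_j$. For $j=n+1$ we have $y_{n+1}-a_n=p_n-2p_{n+1}$, so
\[
d(y_{n+1},A_n)\ge\ip{u_n}{p_n-2p_{n+1}}=\gamma\pi_n+2c\pi_{n+1}\ge\kappa_{n+1}.
\]

Now consider $d(x_j,B_n)$. We have $G(x_j-b_n)=G(x_j-x_n)$. For $j>n$ this vector has norm at least $c\kappa_{j-1}\ge\pi_j$. For $j<n$, the first component of $x_j-b_n$ is
\[
p_j+\dots+p_n=(\pi_j+\alpha)v_j+\beta v_{j+1}\in V,
\]
where $\alpha\ge0$, $\beta\ge\pi_{j+1}$ and $\alpha+\beta=\pi_{j+1}+\dots+\pi_n$. Moreover,
\[
\norm{G(x_j-b_n)}=c(\kappa_j+\dots+\kappa_{n-1})\ge\alpha+\beta.
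\]
Consequently
\begin{align*}
d(x_j,B_n)^2&\ge(\pi_j+\alpha)^2+\beta^2-2c\gamma(\pi_j+\alpha)\beta+(\alpha+\beta)^2\\
&\ge\pi_j^2+2\beta(\beta-c\gamma\pi_j)+2\alpha\beta(1-c\gamma)>\pi_j^2.
\end{align*}
The assertion about strictness can be read off from these estimates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
(a) Write $\rho=\rho(c,\gamma)<1$, and take $\pi_n=\rho^n$ and $\kappa_n=\rho^{n+1}/c$. Since $\rho>\rho^2=2c^2\rho+c\gamma$, the conditions \eqref{e:seq} hold. Choose $x_0=\sum_{n\ge0}(p_n+q_n)$, so that $x_n$, $a_n$ and $b_n$ tend to $0$. Let
\[
A=\operatorname{cl}\bigcup_{n\ge0}A_n,\qquad B=\operatorname{cl}\bigcup_{n\ge0}B_n.
\]
Then $0\in A\cap B$. By Lemma \ref{l:orbit}, $b_n\in P_Bx_n$ and $a_n\in P_Ay_n$. So $(x_n)$ is a Douglas--Rachford sequence with $d(x_n,B)=\rho^n$.

(b) Take any strictly decreasing sequence $\pi_n\in(c\gamma,1]$, and put $\kappa_n=\pi_n/c$. Since $1/c\le\gamma+2c$, all inequalities in \eqref{e:seq} are strict. Since $\kappa_n>\gamma$, both $\norm{Fx_n}$ and $\norm{Gx_n}$ tend to infinity. Choose $x_0=F^*(0,4/c)$, and let
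\[
A=\operatorname{cl}\bigcup_{m,n\ge0}2^{-m}A_n,\qquad B=\operatorname{cl}\bigcup_{m,n\ge0}2^{-m}B_n.
\]
Again $0\in A\cap B$.

The second coordinate of $F$ equals $4/c$ on every $A_n$ and at every $y_j$. The second coordinate of $G$ equals $4$ on every $B_n$ and at every $x_j$. For $m'\ne m$ we have $|2^{-m}-2^{-m'}|\ge2^{-m-1}$, and hence
\[
d(2^{-m}y_j,2^{-m'}A_n)\ge2\cdot2^{-m}\kappa_j,\qquad d(2^{-m}x_j,2^{-m'}B_n)\ge2\cdot2^{-m}\pi_j.
\]
The families $(A_n)$ and $(B_n)$ are locally finite. So the strict form of \eqref{e:far} shows that $2^{-m}b_j$ is the only projection of $2^{-m}x_j$ onto $B$, and that $2^{-m}a_j$ is the only projection of $2^{-m}y_j$ onto $A$. Thus $(2^{-m}x_n)_{n\ge0}$ is the unique Douglas--Rachford sequence starting at $2^{-m}x_0$, and it is unbounded.

It remains to compute the two cosines in both cases. We have $A=A^0\cup A^1$, where $A^i$ is the closure of the union of the pieces with $n\equiv i\pmod2$. Clearly $A^i+C_i\subset A^i$ and $B+D\subset B$. So every proximal normal to $A$ lies in the closed set $C_0^\circ\cup C_1^\circ$, and every proximal normal to $B$ lies in $D^\circ$. By \eqref{e:polar}, $\bar c\le c$ and $\bar\gamma\le\gamma$.

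Conversely, $v_n$ is a proximal normal to $B$ at $b_n$ in case (a), and at $2^{-m}b_n$ in case (b). Hence $v_0,v_1\in N_B(0)$. The map $F$ is constant on each piece of $A$, and its value there is isolated from its values on the other pieces. So $A$ coincides with $A_n$ near $a_n$ in case (a), and with $2^{-m}A_0$ near $2^{-m}a_0$ in case (b). It follows that $u_0\in N_A(0)$. Since $\ip{u_0}{v_1}=-c$ and $\ip{u_0}{v_0}=\gamma$, we conclude that $\bar c=c$ and $\bar\gamma=\gamma$.
\end{proof}

\subsection{The regularity threshold at small angles}

\begin{mythm}\label{t:spiral}
For every $K>1$ there are a subspace $B\subset\R^4$ and a closed set $A\ni0$, with $\bar c<1$ as close to $1$ as desired, that have the following properties.
\begin{enumerate}[(a)]
\item For some $\eps<K\bar s^{\,2}$, the set $A$ is $(\eps,\delta)$-regular at $0$ for all $\delta>0$.
\item There are starting points arbitrarily close to $0$ whose Douglas--Rachford sequences stay at a constant positive distance from $B$.
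\end{enumerate}
\end{mythm}

A subspace is $(0,\delta)$-regular, and $\bar\sigma/\bar s\to1$ as $\bar c\to1$. So neither bound on $\eps$ in Theorem \ref{t:main} can be multiplied by a constant greater than $1$.

\begin{proof}
Identify $\R^4$ with $\C\times\C$, with the real inner product, and let $B=\C\times\{0\}$. Fix $\tau\in(0,1)$ with $1+3\tau<K$. Choose a smooth $1$-periodic function $\chi:\R\to[-\tau,1]$ with mean zero and $\chi(0)=1$, and put $\psi(\lambda)=\int_0^\lambda\chi(\lambda'/\tau)\,d\lambda'$. Then $\psi$ is $\tau$-periodic, and
\[
\psi(0)=0,\qquad\psi'(0)=1,\qquad|\psi|\le\tau,\qquad-\tau\le\psi'\le1.
\]
Define $\Gamma(z)=\psi(\log|z|)\,z$ for $z\ne0$, and $\Gamma(0)=0$.

For $z\ne0$, the real derivative $D\Gamma(z)$ is symmetric with eigenvalues $\psi(\log|z|)$ and $(\psi+\psi')(\log|z|)$. These lie in $[-2\tau,1+\tau]$. In particular $\Gamma$ is $2$-Lipschitz. An average of such matrices also has its spectrum in that interval. Integrating along a segment therefore gives
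\begin{equation}\label{e:G1}
|\Gamma(z')-\Gamma(z)-D\Gamma(z)(z'-z)|\le(1+3\tau)|z'-z|\qquad(z\ne0,\ z'\in\C).
\end{equation}
Since $\Gamma$ is smooth near $1$, there is also a constant $M_0$ with
\begin{equation}\label{e:G2}
|\Gamma(z')-\Gamma(1)-D\Gamma(1)(z'-1)|\le M_0|z'-1|^2\qquad(z'\in\C).
\end{equation}
For small $t>0$ put
\[
\mu=\frac{t^2}{\sqrt{1-t^2/4}},\qquad g(z)=tz+i\mu\Gamma(z),\qquad A=\{(z,g(z))\mid z\in\C\}.
\]
Both $A$ and $B$ are invariant under multiplication by $e^{-\tau}$ and by complex numbers of modulus one.

\smallskip\noindent\emph{Proof of (a).}
At a point $a=(z,g(z))$ with $z\ne0$, the normals to $A$ are the vectors $u=(-Dg(z)^\top w,w)$ with $w\in\C$. For $a'=(z',g(z'))$, inequality \eqref{e:G1} gives
\begin{equation}\label{e:G3}
\begin{aligned}
\ip u{a'-a}&=\mu\bigl\langle w,\ i\bigl(\Gamma(z')-\Gamma(z)-D\Gamma(z)(z'-z)\bigr)\bigr\rangle\\
&\le(1+3\tau)\mu\norm u\,\norm{a'-a}.
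\end{aligned}
\end{equation}
A proximal normal $u$ at $0$ satisfies $\ip u{a'}\le\mathrm{const}\cdot\norm{a'}^2$ for all $a'\in A$. By the invariance of $A$ under scaling and change of sign, $u$ is orthogonal to $A$. As $(z,tz)\in A$ for $|z|=1$, this forces $u=(-tw,w)$ for some $w$. Thus $A$ is $(\eps,\delta)$-regular for all $\delta$, with $\eps=(1+3\tau)\mu$.

Every proximal normal $(w',w)$, and hence every limiting normal, satisfies
\[
(t-2\mu)|w|\le|w'|\le(t+2\mu)|w|.
\]
The cone $N_A(0)$ is nontrivial, and $\bar s^{\,2}$ is the minimum of $|w'|^2/(|w'|^2+|w|^2)$ over its nonzero elements. Therefore $\bar s^{\,2}=t^2(1+O(t))$. So $\eps/\bar s^{\,2}\to1+3\tau<K$ as $t\to0$.

\smallskip\noindent\emph{Proof of (b).}
Let $w=-t/2+i\sqrt{1-t^2/4}$ and $\omega=1+t\bar w$. From $|w|=1$ and $w+\bar w=-t$ we get $|\omega|=1$.

We have $g(1)=t$ and $Dg(1)h=th+i\mu\operatorname{Re}h$. Hence $Dg(1)^\top w=tw+\mu\operatorname{Im}w=tw+t^2$. So $q=(-tw-t^2,w)$ is normal to $A$ at $a=(1,t)$, and
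\[
y:=a+q=(1-tw-t^2,\ t+w)=\omega\,(1,w).
\]
By \eqref{e:G2} and the identity in \eqref{e:G3}, every $a'\in A$ satisfies
\[
\norm{y-a'}^2-\norm{y-a}^2=\norm{a'-a}^2-2\ip q{a'-a}\ge(1-2\mu M_0)\norm{a'-a}^2.
\]
Thus $P_Ay=\{a\}$ when $t$ is small.

For $x=R_By=\omega(1,-w)$ we have $b=(\omega,0)$ and
\[
x_+=b-q=(1,-w)=\bar\omega x.
\]
By invariance, the Douglas--Rachford sequence starting at $e^{-m\tau}x$ is $(e^{-m\tau}\bar\omega^{\,n}x)_{n\ge0}$. Its distance to $B$ is $e^{-m\tau}$ for all $n$.
\end{proof}

\section{Concluding remarks}

Strong regularity is enough for alternating projections at every angle \cite{DIL}. For the Douglas--Rachford algorithm it is enough exactly when $2\bar c^{\,2}+\bar c\bar\gamma<1$. At small angles the algorithm tolerates a violation of regularity of size $(1+o(1))\sin^2\theta$, and no more.

We have not determined the largest admissible $\eps$ at each fixed intermediate angle. The estimate in Theorem \ref{t:main}(iii) is shown to be optimal only asymptotically. The rate in Theorem \ref{t:main}(i) is exact over all pairs of closed sets, but it may admit improvement when one set is affine. Finally, if $B$ is convex and $A$ is arbitrary, Corollary \ref{c:main}(a) and Proposition \ref{p:cycle} place the critical value of $\bar c$ in $[1/2,1/\sqrt3]$. Its exact value remains open.

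\end{document}
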